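\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Signatures for Incomplete 2D Shapes --- Recognition up to $k$ Missing or Spurious Landmarks from $O(k)$ Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signature replaces a two-dimensional (2D) shape, given as a bag of unlabeled points, by a record that can be compared without the shape. A maximal invariant tells whether two shapes are equal up to a similarity, but guarantees nothing once a few landmarks are lost or added. We construct a randomized signature of $O(k)$ numbers, whatever the number of landmarks, that tolerates $k$ such errors. From two signatures alone, one decides whether the shapes agree up to a similarity and $k$ landmarks, and recovers both the similarity and those landmarks. This holds for all shapes, including symmetric and nearly symmetric ones. For $\beta$-bit coordinates the signature has $O(k\beta)$ bits, which is optimal: the unknown pose costs only a constant factor over listing the missing points. The construction rests on a dichotomy: a planar shape either has few near-symmetries or is close to an exactly symmetric one. We also obtain signatures of size $O(k\log^2 n)$ for nondegenerate $n$-point shapes under perspective maps. Under rigid motions, with noise $\epsilon$ on all of $n$ separated landmarks, size $k+n\epsilon^2$ suffices up to logarithmic factors, and the noise term cannot be removed.
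\end{abstract}

\section{Introduction}

This paper is about comparing 2D shapes that agree only in part. A shape is a finite set of unlabeled landmarks in the complex plane. Let $G$ be the group of similarities $z\mapsto az+b$, $a\ne0$. The number of missing or spurious landmarks that separate two shapes is
\begin{equation}
\dist(X,Y)=\min_{g\in G}|gX\,\triangle\,Y|,
\end{equation}
where $\triangle$ denotes symmetric difference. In particular, $Y$ is similar to a part of $X$ exactly when $\dist(X,Y)=|X|-|Y|$. We ask how much must be stored about each shape, separately, to detect that $\dist(X,Y)\le k$.

\subsection{Representing incomplete shapes}

Rodrigues, Xavier, and Aguiar \cite{ansig} represent a shape by a sum of exponentials, its analytic signature (ANSIG), and prove that it is a maximal invariant for relabeling. They remove translation and scale using the centroid and the variance, both of which a single wrong landmark can change arbitrarily. Their classification errors come from edge detection failures, and they leave the recognition of incomplete shapes as an open problem. They also report that strong perspective distortion defeats the method.

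When both shapes are available in full, there are algorithms for congruence \cite{alt}, for the largest common subset \cite{att}, and, recently, for exact least-squares alignment \cite{bcs}. Geometric hashing \cite{lw} and shape contexts \cite{bmp} cope with occlusion, but they store at least one record per landmark.

When the two sets are in a common pose, short records are known. Set reconciliation \cite{mtz} recovers $k$ differences from $O(k)$ numbers, and it has noise-tolerant versions \cite{robust}. These records do not apply when the pose is unknown.

For an unknown pose, Chang {\it et al.} \cite{cctw} use complex moments to hash planar sets up to exact congruence, which is the case $k=0$. The work closest to ours concerns strings under cyclic shifts. Following Andoni {\it et al.} \cite{agmp}, Golan {\it et al.} \cite{gkkpu} obtained sketches for $k$ mismatches whose size is $k$ times a polylogarithmic factor. We borrow two of their ideas: selecting a pose by hashing a sparse sample of the object, and treating nearly periodic objects separately. Their group is finite, cyclic, and known in advance to permute the positions. Ours is infinite and noncommutative, and near-symmetries need not lie near a finite subgroup. We know of no earlier short signature, with a guarantee for all shapes, that handles both unknown similarities and wrong landmarks.

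\subsection{Our approach: one truncated ANSIG and a short list of poses}

A signature is computed from one shape, private coins, and a random {\em seed} common to all shapes. The comparison sees two signatures and the seed. Probabilities refer to a fixed, arbitrary pair of shapes. As is usual for min-wise hashing, the seed is an ideal random function and is not counted in the size. Arithmetic is exact, except where we count bits.

\head{Theorem 1 (similarities).} {\em For every $k\ge1$ there is a signature of $O(k)$ numbers, with an absolute constant, that has the following properties for all finite $X,Y\subset\mathbb C$.
\begin{enumerate}
\item The comparison either reports no match, or returns $g\in G$ and the sets $gX\setminus Y$ and $Y\setminus gX$, with at most $k$ points in all. Returned sets are almost surely correct.
\item If $\dist(X,Y)\le k$, then with probability at least $0.95$ it returns a $g$ that attains $\dist(X,Y)$.
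\item For landmarks in the grid $\{0,\dots,2^\beta-1\}^2$, the signature can be stored in $O(k\beta)$ bits, with total error probability at most $0.1$. For $k\le2^\beta$, any scheme with this output and error probability needs at least $k(\beta-1)-1$ bits.
\end{enumerate}}

The signature is computed in polynomial time. Given a routine for the roots of polynomials, the comparison takes time polynomial in $k$ and $\log|X|$. Repetition with independent seeds lowers the failure probability exponentially. We also show that $\Omega(k)$ bits are needed merely to decide whether one shape is a part of another.

The first $O(k)$ Taylor coefficients of the ANSIG reveal the wrong landmarks once the pose is known, and one copy of them serves every pose. It thus suffices to list candidate poses, each with a one-number fingerprint. We make two close shapes choose the same pose, up to ambiguities that are near-symmetries. We then show that $O(k)$ numbers describe all of these ambiguities.

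Two further results cover perspective distortion (Theorem 2) and noise on every landmark (Theorem 3).

\subsection{Paper organization}

Section \ref{sec:known} treats shapes in a common pose. Section \ref{sec:pose} shows how to choose a pose consistently. Section \ref{sec:sym} bounds the remaining ambiguity. Section \ref{sec:rec} assembles the signature and proves Theorem 1. Section \ref{sec:viol} deals with perspective and noise, and Section \ref{sec:conc} concludes.

\section{Known pose: the truncated analytic signature}\label{sec:known}

\subsection{Power sums and fingerprints}

Up to normalization, the ANSIG and the polynomial signature \cite{ansig} of a shape $Z$ are
\begin{equation}
\phi_Z(\xi)=\sum_{z\in Z}e^{z\xi}=\sum_{j\ge0}\mu_j(Z)\frac{\xi^j}{j!},\qquad
P_Z(\xi)=\prod_{z\in Z}(\xi-z),
\end{equation}
where $\mu_j(Z)=\sum_{z\in Z}z^j$. For $h(z)=az+b$,
\begin{equation}\label{eq:equiv}
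\phi_{hZ}(\xi)=e^{b\xi}\phi_Z(a\xi).
\end{equation}
Hence $\mu_0,\dots,\mu_s$ of $Z$ determine $\mu_0,\dots,\mu_s$ of $hZ$, for every $h\in G$.

The seed contains a point $\xi_0\in\mathbb C$ with a continuous distribution, independent of the rest of the seed. We call $P_Z(\xi_0)$ the {\em fingerprint} of $Z$.

\subsection{Recovering the differing landmarks}

The following is set reconciliation \cite{mtz}, with the expansion point moved to infinity.

\head{Lemma 1 (recovery).} {\em Let $Z,Z'$ be independent of $\xi_0$. From their fingerprints and their power sums $\mu_0,\dots,\mu_s$, one can almost surely decide whether $|Z\triangle Z'|\le s$, and if so find $Z'\setminus Z$ and $Z\setminus Z'$.}

Put $\kappa=|Z'|-|Z|$. The data determine
\begin{equation}\label{eq:exp}
\frac{P_{Z'}(\xi)}{P_Z(\xi)}=\xi^{\kappa}\exp\Big(-\sum_{j\ge1}\frac{\mu_j(Z')-\mu_j(Z)}{j\,\xi^j}\Big)
\end{equation}
up to $O(\xi^{\kappa-s-1})$ at infinity. We look for monic polynomials $U,W$, with $\deg U+\deg W\le s$, whose ratio $U/W$ fits this expansion. For given degrees this is a linear system.

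Any fit has $\deg U-\deg W=\kappa$, so $\deg W\le(s-\kappa)/2$. Two fits therefore satisfy
\[
UW_1-U_1W=WW_1\,O(\xi^{\kappa-s-1})=O(\xi^{-1}),
\]
and this polynomial must vanish. So the ratio is unique, and we take $U,W$ coprime. If $|Z\triangle Z'|\le s$, then $U=P_{Z'\setminus Z}$ and $W=P_{Z\setminus Z'}$.

We accept when a fit exists and $P_{Z'}W=P_ZU$ holds at $\xi_0$. Almost surely, this happens only if it holds identically. In that case the roots of $U$ and $W$ are the two differences. This proves the lemma.

\subsection{Illustration}

A regular polygon centered at the origin, with more than $s$ vertices, has $\mu_1=\dots=\mu_s=0$. The same is true of any disjoint union of such polygons. The truncated ANSIG can neither orient these shapes nor tell apart two of equal cardinality. Fingerprints do tell them apart, but only in a common pose. The pose must therefore come from another source.

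\section{Choosing a pose consistently}\label{sec:pose}

\subsection{Frames}

Let $X$ have $n\ge2$ landmarks. A similarity $f$ is a {\em frame} of $X$ if $f(0)\in X$, the landmark $f(0)$ has at most $12$ nearest neighbors in $X$, and $f(1)$ is one of them. Let $F(X)$ be the set of frames. Clearly $F(gX)=gF(X)$. We call $f^{-1}X$ the {\em posed shape}.

\head{Lemma 2 (stability of frames).} {\em We have $n/2\le|F(X)|\le6n$ and $|F(X)\triangle F(Y)|\le156\,|X\triangle Y|$.}

If $y$ is a nearest neighbor of both $x$ and $x'$, then $xx'$ is a longest side of the triangle $xyx'$. The angle at $y$ is then at least $60^\circ$. So $y$ is a nearest neighbor of at most six landmarks. There are thus at most $6n$ nearest-neighbor pairs, and fewer than $n/2$ landmarks have more than $12$ nearest neighbors. This gives the first claim.

Inserting a landmark changes the nearest neighbors of at most six others. Each of these loses at most $12$ frames and gains at most $12$, and the new landmark brings at most $12$. The total is $156$. Passing from $X$ to $Y$ through $X\cup Y$ gives the second claim.

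\subsection{Views and the selection rule}

Suppose that each member $f$ of a finite set $F$ carries a random label $V(f)$, its {\em view}. We select a member by min-wise hashing \cite{broder}. A view $v$ that is carried by $m$ members issues the tickets $(v,1),\dots,(v,m)$. A separate part of the seed assigns independent uniform numbers to all possible tickets. We take the issued ticket with the smallest number, and then a uniformly random member that carries its view.

\head{Lemma 3 (consistent selection).} {\em The selected member is uniform on $F$ and independent of the views. Suppose that $F'$ has views $V'$, that $|F\triangle F'|\le\theta|F\cap F'|$, and that $\Pr[V(f)\ne V'(f)]\le\pi$ for each $f\in F\cap F'$. Let $f,f'$ be the two selected members. With probability at least $1-2\theta-3\pi$,}
\begin{equation}\label{eq:sel}
f'\in F\quad\text{and}\quad V(f)=V'(f')=V(f').
\end{equation}

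Given the views, $v$ wins with probability $m/|F|$, which proves the first claim.

The two ticket sets differ in at most $|F\triangle F'|$ tickets, plus two for each common member whose views differ. Their union has at least $|F\cap F'|$ tickets. The smallest ticket of the union is therefore common to both, except with probability $\theta+2\pi$. When it is common, $V(f)=V'(f')$. By the first claim, $f'\in F$ and $V(f')=V'(f')$, except with probability $\theta+\pi$. This proves \eqref{eq:sel}.

\medskip
We now fix the views of frames. The seed contains a random set $\mathcal S$ that includes each point of the plane independently with probability
\[
\sigma=\frac1{200k}.
\]
The view of a frame $f$ of $X$ is $V(f)=f^{-1}X\cap\mathcal S$. Two posed shapes that differ in $t$ points have the same view with probability $(1-\sigma)^t$.

Let $f$ be the selected frame and $Z=f^{-1}X$. A {\em candidate} is a similarity $h=f_1^{-1}f$ with $f_1\in F(X)$, so that $hZ=f_1^{-1}X$. It is a {\em tie} if $V(f_1)=V(f)$. The {\em defect} of a similarity is
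\[
\delta(h)=|hZ\,\triangle\,Z|.
\]
It satisfies $\delta(h^{-1})=\delta(h)$ and $\delta(hh')\le\delta(h)+\delta(h')$. By Lemma 3, conditioning on $f$ does not change the law of $\mathcal S$. A candidate $h$ is then a tie with probability at most $e^{-\sigma\delta(h)}$.

\section{Near-symmetries of a shape}\label{sec:sym}

\subsection{Few near-symmetries, or an exact symmetry nearby}

We first adapt the averaging argument of Coulhon and Saloff-Coste \cite{csc}.

\head{Lemma 4 (almost invariant sets).} {\em Let $A=A^{-1}$ be a finite set that contains the identity and generates a group $H$, and let $H$ act freely on some set. Let $S$ be a finite subset of that set, with $2|S|\le|H|$ and $|hS\triangle S|\le s$ for all $h\in A$. Then $|S|\le s$ or $|A|\le12s$.}

For finite $B\subset H$, freeness gives $\sum_{h\in B}|hS\cap S|\le|S|^2$. Hence
\begin{equation}\label{eq:avg}
|B|\ge2|S|\quad\Longrightarrow\quad\frac1{|B|}\sum_{h\in B}|hS\triangle S|\ge|S|.
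\end{equation}
If $|A|\ge2|S|$, take $B=A$ to get $|S|\le s$.

Otherwise, let $r=\lceil2|S|/|A|\rceil\le4|S|/|A|$, and let $B=A^{3r}$ be the set of products of $3r$ elements of $A$. If $B=H$, then $|B|\ge2|S|$. If not, there are elements $u_i$ of word length $3i$, for $0\le i<r$. The sets $u_iA\subset B$ have disjoint ranges of word lengths, so again $|B|\ge r|A|\ge2|S|$. Each $h\in B$ has $|hS\triangle S|\le3rs$. By \eqref{eq:avg}, $|S|\le3rs\le12s|S|/|A|$, as required.

\head{Lemma 5 (dichotomy).} {\em Put $c=2000$. Let $Z$ have $n$ landmarks, and let $1\le t\le n/c$. Let $A$ be a finite set of more than $ct$ similarities, each of defect at most $t$. Then $A$ generates a group $H$ of fewer than $12n$ rotations about a point $o$. Moreover, there is an $H$-invariant shape $Z^*$ such that $E=Z\triangle Z^*$ has at most $t$ points and does not contain $o$.}

We may add the identity and all inverses to $A$. The group $H$ acts freely on $G$ by left multiplication. By Lemma 2, the set $S=F(Z)$ has $|hS\triangle S|\le156t$ for $h\in A$. Both conclusions of Lemma 4 fail, since $|S|\ge n/2>156t$ and $|A|>12\cdot156t$. So its hypothesis $2|S|\le|H|$ fails, and $|H|<12n$.

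A finite group of similarities fixes the centroid $o$ of an orbit. It therefore consists of rotations about $o$, and acts freely on the rest of the plane.

For each orbit $O\ne\{o\}$, let $E_O$ be the smaller of $O\cap Z$ and $O\setminus Z$. Then $2|E_O|\le|H|$, and
\begin{equation}\label{eq:orb}
\sum_O|hE_O\triangle E_O|=\delta(h)\le t\qquad(h\in A).
\end{equation}
As $|A|>12t$, Lemma 4 gives $|E_O|\le t\le|A|/2$ for each $O$. We may thus apply \eqref{eq:avg} to every $E_O$ with $B=A$. Averaging \eqref{eq:orb} over $A$ yields $\sum_O|E_O|\le t$. Take $E=\bigcup_OE_O$ and $Z^*=Z\triangle E$. This set is a union of orbits, which proves the lemma.

\subsection{The number of ties}

Put $t_0=10/\sigma=2000k$. A tie is {\em near} if its defect is at most $t_0$, and {\em far} otherwise. Lemma 5 will describe the near ties. The far ones need a separate count. Their expected number can be huge, because on a rare event an entire large rotation group is tied.

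\head{Lemma 6 (few far ties).} {\em There is an absolute constant $c_1$ such that, with probability at least $0.98$, there are at most $c_1k$ far ties.}

Condition on the selected frame. For $t=2^jt_0$, $j\ge1$, let $A_t$ be the set of candidates with $t/2<\delta(h)\le t$.

If $|A_t|\le6ct$, the expected number of ties in $A_t$ is at most $6ct\,e^{-\sigma t/2}$.

If $|A_t|>6ct$, then $t<n/c$, because there are at most $6n$ candidates. Lemma 5 supplies $H$ and $E$, and $hZ\triangle Z=hE\triangle E$ for $h\in H$. Since $A_t$ is nonempty, $t/4<|E|\le t$. Call the scale $t$ {\em bad} if $\mathcal S$ misses $E$. This has probability at most $e^{-\sigma t/4}$.

Suppose instead that some $x\in E$ lies in $\mathcal S$. A tie $h\in A_t$ must have $x\notin hE\triangle E$, that is, $x\in hE$. By freeness, at most $|E|^2$ pairs $(x,h)\in E\times H$ satisfy $x\in hE$. For each such pair with $h\in A_t$, the events ``$x\in\mathcal S$'' and ``$h$ is a tie'' depend on disjoint sets of points. They occur together with probability at most $\sigma e^{-\sigma t/2}$. So the number of ties in $A_t$, counted only when $t$ is not bad, has expectation at most $\sigma t^2e^{-\sigma t/2}$.

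Now $\sigma t=10\cdot2^j$. Some scale is bad with probability at most $\sum_{j\ge1}e^{-5\cdot2^{j-1}}<0.01$. The expectations add up to at most
\[
\sum_t(6ct+\sigma t^2)\,e^{-\sigma t/2}=O(1/\sigma)=O(k).
\]
Markov's inequality completes the proof.

\subsection{Illustration}

Both alternatives of Lemma 5 are needed. For $Z=\{1,\dots,n\}$, the translation by an integer $j$ has defect $2|j|$ when $|j|\le n$. About $t$ translations thus have defect at most $t$, and they generate an infinite group. The threshold $ct$ is therefore sharp up to the constant. For a regular polygon with one vertex removed, every rotation of the full polygon has defect at most $2$. These rotations may be too many to list, but the center, the order, and the missing vertex describe them all.

\section{Recognition of incomplete shapes}\label{sec:rec}

\subsection{The signature}

Put $n_0=ct_0$ and $s=k+2t_0$; both are $O(k)$. The signature records $|X|$. If $|X|\le n_0+k$, it contains $X$ itself. If $|X|\ge n_0$, it contains the following.
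\begin{enumerate}
\item The selected frame $f$, and the fingerprint and power sums $\mu_0,\dots,\mu_s$ of $Z=f^{-1}X$.
\item The far ties $h$, each with the fingerprint of $hZ$. At most $c_1k$ are kept.
\item If there are at most $ct_0$ near ties: each of them, with its fingerprint.
\item If there are more: the center and order of the group $H$ that they generate, and the function $\chi=1_Z-1_{Z^*}$. Here $H$ and $Z^*$ come from Lemma 5 with $t=t_0$, so $\chi$ is supported on at most $t_0$ points.
\end{enumerate}
This is $O(k)$ numbers. There are at most $6|X|$ frames and $|H|<12|X|$, so all of them can be found in polynomial time.

\subsection{Comparison of signatures}

If $|X|$ and $|Y|$ differ by more than $k$, we report no match. If one of them is below $n_0$, both shapes are stored in full. We then compute $\dist(X,Y)$ by trying the similarities that take two landmarks to two landmarks; shapes with fewer than two landmarks are trivial.

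Otherwise, let $f'$ be the frame selected for $Y$, and let $Z'=f'^{-1}Y$. For each tie $h$ listed for $X$, we obtain the power sums of $hZ$ from \eqref{eq:equiv} and apply Lemma 1 to $hZ$ and $Z'$.

If item 4 is present, we also apply Lemma 1 to $Z$ and $Z'$. This succeeds whenever $|hZ\triangle Z'|\le k$ for some $h\in H$, because $\delta(h)\le2t_0$ on $H$. It yields $\omega=1_{Z'}-1_{Z^*}$, and with it
\[
1_{Z'}-1_{hZ}=\omega-h\chi\qquad\text{for every }h\in H,
\]
where $h\chi=\chi\circ h^{-1}$. The $\ell_1$ norm of the right side is at most $\|\omega\|_1+\|\chi\|_1$, with equality when the supports are disjoint. To minimize it over $H$, it suffices to try the identity and the $O(k^2)$ rotations in $H$ that make the supports meet. Membership in $H$ is tested by repeated squaring.

Among all $h$ so examined, we take one with the smallest difference. If that difference has at most $k$ points, we return $g=f'hf^{-1}$ and the differing landmarks, mapped by $f'$.

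\head{Correctness.} The poses do not depend on $\xi_0$. Part 1 of Theorem 1 thus follows from Lemma 1.

For part 2, let $g$ attain $\dist(X,Y)\le k$. Replacing $X$ by $gX$ changes the frames, but not the posed shapes or their views. We may therefore assume $|X\triangle Y|=\dist(X,Y)$. Since $|X|\ge n_0=4\cdot10^6k$, Lemma 2 allows $\theta=10^{-4}$ in Lemma 3. We may take $\pi=\sigma k=0.005$.

With probability at least $0.98$, \eqref{eq:sel} holds. Then $h=f'^{-1}f$ is a tie, and
\[
|hZ\triangle Z'|=|f'^{-1}X\triangle f'^{-1}Y|=\dist(X,Y).
\]
By Lemma 6, with probability at least $0.98$ no far tie was discarded. Then $h$ is listed or belongs to $H$, and the comparison finds an optimal transformation. This proves part 2.

\subsection{Storing the signature in bits}

Let the landmarks be Gaussian integers in the $\beta$-bit grid, so that $|X|\le4^\beta$. A frame is stored as two landmarks, and a tie through its frame. Item 4 never occurs, since the only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$.

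Choose a prime $p\equiv3\pmod4$ with $p>2^{10\beta+20}$ and $\log p=O(\beta)$. Store power sums and fingerprints in the field $\mathbb Z[i]/p$, and take $\xi_0$ uniform in that field. Every posed landmark is a ratio $u/v$ of Gaussian integers of modulus below $2^{\beta+1}$. Since $|uv'-u'v|<p$ for two such ratios, distinct posed landmarks stay distinct modulo $p$.

We have $s\le|X|<p$, so \eqref{eq:equiv} and \eqref{eq:exp} remain valid to the order used. Each of the $O(k)$ fingerprint tests errs with probability $O(4^\beta/p^2)$. These are at most $|X|+1$ tests, so their total error is below $0.01$. A recovered root, mapped back by its frame, is the residue of a grid point and identifies that point. The signature thus takes $O(k\beta)$ bits.

\head{Optimality.} Fix a shape $Y$ that occupies half of the grid or less. Let $X$ consist of $Y$ and $k$ further grid points, chosen uniformly. For $k\le2^\beta$ there are at least
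\[
\binom{4^\beta/2}{k}\ge2^{k(\beta-1)}
\]
choices. A correct output, together with $Y$, determines $X$. For a fixed seed, $\ell$ bits can be decoded to at most $2^\ell$ shapes. Success with probability $1/2$ therefore forces $\ell\ge k(\beta-1)-1$. This completes the proof of Theorem 1.

Even the decision problem needs $\Omega(k)$ bits. Take a set $X_0$ of at least three points, and points $u_{j,0},u_{j,1}$ for $j\le k$, all generic. Then distinct ordered triples are dissimilar. Given $x\in\{0,1\}^k$, put $X=X_0\cup\{u_{j,x_j}:j\le k\}$. The shape $X_0\cup\{u_{j,1}\}$ is similar to a part of $X$ exactly when $x_j=1$. So the signature of $X$ lets one read any chosen bit of $x$ with bounded error, which requires $\Omega(k)$ bits \cite{knr}.

\section{Model violations}\label{sec:viol}

Other groups have no rule like \eqref{eq:equiv}. We replace it by an identity that is valid for any linear action on functions:
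\begin{equation}\label{eq:cocycle}
\Delta(hh')=\Delta(h)+h\Delta(h'),\qquad \Delta(h^{-1})=-h^{-1}\Delta(h),
\end{equation}
where $\Delta(h)=hI-I$ for a fixed function $I$. It lets us store $\Delta$ on a few generators only. We choose the generators by the cube doubling of Babai and Szemer\'edi \cite{bs}.

\subsection{Perspective distortion}

Let any group $G$ act on a set $\Omega\subset\mathbb R^d$, and fix an integer $b$. In this subsection, a frame of $X\subset\Omega$ is a $b$-tuple of its landmarks that only the identity fixes. We call $X$ {\em nondegenerate} if at least half of its $b$-tuples are frames.

For perspective maps, $b=4$ and $\Omega$ is the projective plane, embedded as the set of $3\times3$ orthogonal projectors of rank one. For planar affine maps, and for orientation-preserving rigid motions of space, $b=3$. In all three cases, a shape is nondegenerate if no line holds more than a tenth of its landmarks.

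\head{Theorem 2 (any group).} {\em For nondegenerate shapes with at most $n$ landmarks, parts 1 and 2 of Theorem 1 hold with a signature of $O(k\log^2n)$ numbers, points, and elements of $G$. The constant depends only on $b$ and $d$.}

Lemma 1 extends to $\mathbb R^d$. Choose a random linear form $\lambda$, which almost surely separates the landmarks involved, and apply the lemma to the $d$ planar images $z\mapsto\lambda(z)+iz_j$.

Fix a representative in each orbit of frames. Each frame is then the image of its representative under a unique $f\in G$. We use this $f$ to define posed shapes, views, and ties as before, with $\mathcal S\subset\Omega$. Put
\[
T=\lceil(b\ln n+5)/\sigma\rceil,\qquad r_0=\lfloor2b\log_2n\rfloor+1,\qquad n_0=10^3\,b\,r_0T.
\]
Shapes with at most $n_0+k$ landmarks are stored in full. Consider shapes with at least $n_0$ landmarks. A tie of defect above $T$ exists with probability at most $n^be^{-\sigma T}<0.01$, and we discard such ties.

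Start from $Q_0=\{1\}$. As long as some tie $h_j$ has $h_jQ_{j-1}\cap Q_{j-1}=\emptyset$, put $Q_j=Q_{j-1}\cup h_jQ_{j-1}$. Then $|Q_j|=2^j$. For $j\le r_0$, each element of $Q_j$ has defect at most $r_0T<|Z|/(2b)$. It therefore maps some frame of $Z$ into $Z^b$, and it is determined by that frame and its image. Hence $2^j\le n^{2b}$, and the process stops at some $r<r_0$. Every tie then lies in $Q_rQ_r^{-1}$.

The signature holds $f$, the data of Lemma 1 for $Z$ with $s=k+T$, and each $h_j$ with the function $1_{h_jZ}-1_Z$. Its size is $O(r_0T)=O(k\log^2n)$. The comparison recovers $1_{Z'}-1_Z$. It then computes $1_{Z'}-1_{uZ}$ for every $u\in Q_rQ_r^{-1}$ by \eqref{eq:cocycle}, and keeps the smallest difference if it has at most $k$ points.

If $|X\triangle Y|\le k$, at most $bk|X|^{b-1}$ frames of $X$ are not frames of $Y$, and similarly with $X$ and $Y$ exchanged. So Lemma 3 applies with $\theta=10^{-4}$ and $\pi=0.005$. With probability at least $0.97$, the optimal relative pose is a tie of defect at most $T$. Then $|Z\triangle Z'|\le k+T$, and the comparison finds an optimum. This proves Theorem 2.

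\subsection{Noise}

We now let every landmark move. Distances are measured in a fixed unit, so we consider the rigid motions $z\mapsto az+b$, $|a|=1$. A rigid motion $g$ is a {\em $(k,\epsilon)$-match} if at most $k$ landmarks of $gX$ and $Y$, counted together, have no landmark of the other set within distance $\epsilon$.

\head{Theorem 3 (noise and wrong landmarks).} {\em Let $k\ge0$, $0<\epsilon\le0.01$, and $D\ge2$. Consider nonempty shapes with at most $n$ landmarks, whose mutual distances lie in $[1,D]$. There is a signature of
\[
O\big((1+k+n\epsilon^2)\log^8D\big)
\]
numbers for which both of the following hold with probability at least $0.95$. If a $(k,\epsilon)$-match exists, the comparison returns a rigid motion. Any returned motion is a $(k,0.1)$-match, and it comes with at most $k$ locations, one within $0.1$ of each unmatched landmark.

Apart from one reference landmark, the numbers need $O(\log D)$ bits each. Already for $k=0$ and $D=O(n)$, any scheme that decides between a $(k,\epsilon)$-match and no $(k,0.1)$-match needs $\Omega(n\epsilon^2)$ bits.}

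\head{Images.} Shapes have $O(D^2)$ landmarks. Translate each shape so that a reference landmark is at the origin. Define its image by
\[
I_X(z)=\sum_{x\in X}\max(0,1-10|z-x|).
\]
The cones have disjoint supports, so $I_X$ is $10$-Lipschitz. Moving a cone by $\epsilon$ changes it by $O(\epsilon)$ in $L^2$. A $(k,\epsilon)$-match $g$ therefore has $\|I_{gX}-I_Y\|_2^2\le t$, for a fixed $t\ge1$ with $t=O(1+k+n\epsilon^2)$.

We may assume that $g$ matches at least one pair. Otherwise $|X|+|Y|\le k$, and the identity will do. Thus $|g(0)|\le2D+\epsilon$.

\head{Coarse agreement of poses.} Put $L=10^4D$, and let $M$ be a large constant multiple of $\lceil D\rceil^2$. The poses are the motions
\[
z\mapsto e^{2\pi ij/M}z+b,\qquad 0\le j<M,\quad b\in M^{-1}\mathbb Z[i]\cap[-L,L]^2 .
\]
Their number $N$ is polynomial in $D$, and posed shapes lie in the disc of radius $2L$.

Following \cite{diim}, the view of a posed image $I$ consists of the $m=\lceil3\ln(100N^2)\rceil$ integers
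\[
\big\lfloor\langle\gamma_l,I\rangle/w+\upsilon_l\big\rfloor,\qquad w=1000\,m\sqrt t.
\]
Here the $\gamma_l$ are independent Gaussian white noises, and the $\upsilon_l$ are independent and uniform on $[0,1]$. Images at $L^2$ distance at most $2\sqrt t$ have different views with probability at most $2m\sqrt t/w=0.002$. Images at distance above $w$ share a view with probability at most $0.7^m\le1/(100N^2)$.

We select a pose by Lemma 3, and store it with a $10$-bit random hash of its view. Let $Z,Z'$ be the posed shapes. The comparison reports no match if the hashes differ. For any $X,Y$, a union bound shows that equal hashes imply
\begin{equation}\label{eq:close}
\|I_Z-I_{Z'}\|_2\le w,
\end{equation}
except with probability $0.011$.

Suppose that $g$ is a $(k,\epsilon)$-match. Compose the pose $(j,b)$ of $Y$ with $g$, and round the result to a pose $(j+j_0,b+b_j)$ of $X$, with $j+j_0$ taken modulo $M$. Here $j_0$ is fixed, and $b_j$ depends only on $j$, with $|b_j|\le3D$. This map is injective, and it leaves the allowed range for a fraction below $0.0004$ of the poses. Rounding moves each landmark by $O(D/M)$, and hence the image by at most $1$ in $L^2$. Paired images are thus within $2\sqrt t$. Identifying paired poses, Lemma 3 applies with $\theta=0.001$ and $\pi=0.002$. The selected views agree with probability at least $0.99$.

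\head{Generators for the near-symmetries.} Measure the distance between rigid motions by $|a-a'|+|b-b'|$. Left multiplication preserves this distance. Right multiplication by $q$ stretches it by at most $1+|q(0)|$.

Let $\tau$ be a small constant multiple of $D^{-3}$. Fix a $\tau$-net, of polynomial size, of the motions with $|h(0)|\le5L$. Let $\Sigma$ be the set of its members with $\|I_{hZ}-I_Z\|_2\le3w$.

Build $Q_j=Q_{j-1}\cup h_jQ_{j-1}$ from $Q_0=\{1\}$, as long as some $h_j\in\Sigma$ puts $h_jQ_{j-1}$ at distance at least $\tau$ from $Q_{j-1}$. The $2^j$ members of $Q_j$ are $\tau$-separated and have $|q(0)|\le5Lj$. Comparing volumes gives $2^j=O((jL/\tau)^3)$. So the process stops at some $r\le r_0=O(\log D)$. Each $h\in\Sigma$ is then within $(1+5Lr)\tau$ of $Q_rQ_r^{-1}$.

Let $h^*$ be the match $g$, expressed as a motion from $Z$ to $Z'$. Then $|h^*(0)|\le5L$, and \eqref{eq:close} gives $\|I_{h^*Z}-I_Z\|_2\le2w$. Its nearest net point therefore lies in $\Sigma$. Consequently, some $u\in Q_rQ_r^{-1}$ satisfies
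\begin{equation}\label{eq:u}
|uz-h^*z|\le2L(2+5Lr)\tau\le0.01\qquad(z\in Z).
\end{equation}

\head{Storing difference images.} We use CountSketch \cite{ccf}. For $v\in\mathbb R^J$ with $\|v\|_2\le\Lambda$, it is a random linear map with $O((1+\Lambda^2/\alpha^2)\log(J/\zeta))$ outputs. With probability $1-\zeta$, medians of its signed outputs estimate every coordinate of $v$ within $\alpha$.

Put $\eta=1/(10(2r_0+1))$. Represent an image by its averages over the cells of a grid of side $\eta/100$ that covers the disc of radius $8L$. A difference of two images is $20$-Lipschitz, so these averages approximate it uniformly within $0.3\eta$. If its $L^2$ norm is at most $3w$, the vector of averages has norm at most $300w/\eta$. A sketch with $O(w^2\eta^{-4}\log D)=O(t\log^7D)$ outputs thus determines the difference uniformly within $\eta$. This remains true after the outputs are rounded to $O(\log D)$ bits.

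The signature stores the $h_j$, and the sketches of $I_Z$ and of each $I_{h_jZ}-I_Z$. Its size is $O(t\log^8D)$. We take $\zeta=0.01/(r_0+1)$. By linearity and \eqref{eq:close}, the comparison also learns $I_{Z'}-I_Z$ within $\eta$. For each $u\in Q_rQ_r^{-1}$, it adds at most $2r+1$ moved estimates according to \eqref{eq:cocycle}. This gives a function $\Psi_u$ with
\[
\|\Psi_u-(I_{Z'}-I_{uZ})\|_\infty\le0.1 .
\]

\head{Reading off the unmatched landmarks.} A point where $\Psi_u\ge1/2$ has $I_{Z'}-I_{uZ}\ge0.4$. It thus lies within $0.06$ of a landmark of $Z'$ that has no landmark of $uZ$ within $0.03$. Conversely, $\Psi_u\ge0.9$ at each landmark of $Z'$ that has no landmark of $uZ$ within $0.1$.

The set $\{\Psi_u\ge1/2\}$ therefore splits into clusters of diameter at most $0.12$ that are at least $0.88$ apart, each attached to one landmark. The set $\{\Psi_u\le-1/2\}$ does the same for $uZ$. We accept $u$ if there are at most $k$ clusters in all, and return it, in the original coordinates, with one point from each cluster.

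An accepted $u$ is a $(k,0.1)$-match with the required locations. The $u$ in \eqref{eq:u} is a $(k,0.02)$-match, so it is accepted. The failure probabilities add up to less than $0.05$.

\head{Necessity of the noise term.} Let $K=\lfloor1/\epsilon\rfloor$ and $x,y\in\{0,\dots,K\}^{n-2}$. Distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty\ge K$ requires $\Omega(n/K^2)$ bits of randomized communication \cite{bjks}.

Let $X$ consist of the real points $-10$, $0$, and $4j+\epsilon x_j$ for $j\le n-2$. Define $Y$ likewise from $y$. In the first case, the identity is a $(0,\epsilon)$-match.

A $(0,0.1)$-match induces a bijection that changes distances by at most $0.2$. It must pair the two copies of $-10$, the only landmark with no neighbor within $6$. Comparing distances from that landmark gives $\epsilon|x_j-y_j|\le0.2$ for all $j$. This excludes the second case. Sending one signature therefore solves the communication problem, and the proof of Theorem 3 is complete.

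\section{Conclusion}\label{sec:conc}

We showed that recognizing a planar shape with $k$ missing or spurious landmarks, in an unknown pose, takes a signature of size proportional to $k$, and that no smaller order is possible. This answers the question on incomplete shapes raised in \cite{ansig}, as far as signature size is concerned. The truncated ANSIG supplies the error correction, and the structure of near-symmetries keeps the list of poses short.

Several limits remain. The constants are large, and we have run no experiments. Theorems 1 and 2 require the common landmarks to coincide exactly. Theorem 3 allows noise, but only for rigid motions of separated landmarks, so noise combined with unknown scale or perspective is still open. We also do not know whether the logarithmic factors in Theorems 2 and 3 are needed, or whether the signature of Theorem 1 can be computed in nearly linear time.

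\end{document}
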